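\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\spnewtheorem{consequence}{Consequence}{\bfseries}{\itshape}
\newcommand{\diag}{{\mathrm{diag}}}

\begin{document}

\title{A short proof of the exact triangular decomposition in commutative domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact triangular decomposition in commutative domains}
\institute{}
\maketitle

\begin{abstract}
A short proof is given of Malaschonok's theorem that every matrix over a
commutative domain has an exact triangular decomposition. The proof repeats one
division-free rank-one step and reads all the triangularity conditions from one
pattern of zeros.
\end{abstract}

\section{Introduction}

The Bruhat decomposition writes a nonsingular matrix over a field as a product of
two upper triangular matrices with a permutation matrix between them. Grigoriev
\cite{Gri} extended it to singular matrices.

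Let $R$ be a commutative domain and $F$ its field of fractions. The main theorem
of Malaschonok \cite{M13} states that every matrix over $R$ has an \emph{exact
triangular decomposition} $A=PLDUQ$. Here $P$ and $Q$ are permutation matrices,
$D$ is diagonal over $F$, and all four matrices $L$, $PLP^T$, $U$, $Q^TUQ$ are
triangular over $R$. One formula thus contains both an $LU$ decomposition with
pivoting and, up to reversing the rows, a Bruhat decomposition. The proof in
\cite{M13} is an induction with a strengthened hypothesis, several cases and
$5\times5$ block matrices. Further block recursive constructions are given in
\cite{MS,M20}.

The closest earlier work is that of Dumas, Pernet and Sultan over a field. In
\cite[Theorem 1]{DPS13} they prove the four triangularity conditions by induction
over four recursive calls. In \cite[Theorems 1--3]{DPS15} and \cite{DPS17} they
also treat elimination with one pivot at a time. They construct the rank profile
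matrix, show that suitable pivot searches combined with cyclic permutations reveal
it, and then derive the triangularity of $PLP^T$ and $Q^TUQ$. Clearing denominators
carries these results over to $R$.

A weaker statement, that a matrix over a field is a product of a lower triangular,
a partial permutation and an upper triangular matrix, has short proofs by row and
column operations. See \cite{Str} for the nonsingular case, \cite[Lemma 1]{Oku} for
the square case, and \cite{Vil} for a version with echelon factors. That statement
corresponds to the triangularity of $PLP^T$ and $Q^TUQ$, and leaves out that of $L$
and $U$.

In this paper we prove the theorem of \cite{M13} directly. The idea is to work with
the single matrix $X=PL$. Permuting its rows gives $L$, and permuting its columns
gives $PLP^T$. We take the columns of $X$ unchanged from the successive remainders
of an elimination. Then $L$ is triangular because used rows stay zero, and $PLP^T$
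is triangular because each pivot has only zeros above it. Nothing is permuted until
the end. The proof needs no block matrices, case distinctions, rank profiles,
determinant identities, matrix inverses or clearing of denominators.

The elimination itself is not new. Subtracting a column times a row is
Wedderburn's rank reduction (see \cite{CFG}), and its division-free form is
Chi\`o's condensation. Our default pivot is the lexicographic one of
\cite{DPS15,Oku}. Fraction-free factors made of minors go back to Bareiss
\cite{Bar} and appear in \cite{ZJ,Jef,M13,M20}. What we contribute is the short
verification, which uses none of the cited results.

The whole proof is in Sections 3 and 4. Sections 5 and 6 are supplements: they
express the factors by minors and show that our pivot rule is also necessary.

\section{The exact triangular decomposition}

Ranks and nonsingularity are understood over $F$. We write $e_i$ for the $i$-th
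unit column of the appropriate length, $x(i)$ for the $i$-th entry of a row or
column $x$, and $A(i,j)$ for an entry of a matrix $A$.

\begin{definition}[\cite{M13}]
Let $A\in R^{n\times m}$ have rank $r$. An \emph{exact triangular decomposition}
(ETD) of $A$ is an equality
\begin{equation}\label{etd}
A=PLDUQ
\end{equation}
in which $P$ and $Q$ are permutation matrices, $L$ and $PLP^T$ are nonsingular
lower triangular matrices over $R$, $U$ and $Q^TUQ$ are nonsingular upper
triangular matrices over $R$, and $D=\diag(d_1^{-1},\ldots,d_r^{-1},0,\ldots,0)$ is
an $n\times m$ matrix with $d_1,\ldots,d_r\in R\setminus\{0\}$.
\end{definition}

\begin{theorem}[Main theorem]\label{main}
Every matrix $A\in R^{n\times m}$ over a commutative domain $R$ has an exact
triangular decomposition.
\end{theorem}

In \cite{M13} the theorem is proved together with the following property. We obtain
it too, although our proof of the theorem does not rely on it.

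\begin{property}[Form of the factors]\label{form}
The decomposition (\ref{etd}) can be chosen so that

\noindent($\alpha$) $L=\begin{pmatrix}L_1&0\\L_2&I_{n-r}\end{pmatrix}$ and
$U=\begin{pmatrix}U_1&U_2\\0&I_{m-r}\end{pmatrix}$, where empty blocks are allowed;

\noindent($\beta$) $PLP^T$ stays lower triangular when $I_{n-r}$ is replaced by any
lower triangular block, and $Q^TUQ$ stays upper triangular when $I_{m-r}$ is
replaced by any upper triangular block.
\end{property}

\section{ETD algorithm}

Call a nonzero entry of a matrix \emph{leading} if there are only zeros above it in
its column and only zeros to the left of it in its row. Every nonzero matrix has a
leading entry, for example the first nonzero entry of its first nonzero row.

\medskip
\noindent{\it Input:} $A\in R^{n\times m}$.

\noindent{\it Output:} $(P,L,D,U,Q)$.

\medskip
\noindent 1. Put $A_0=A$ and $d_0=1$. For $k=1,2,\ldots$, as long as $A_{k-1}\ne0$,
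choose a leading entry $a_k$ of $A_{k-1}$ (the pivot). Let $(p_k,q_k)$ be its
position, and let $x_k$ and $y_k$ be the column and the row of $A_{k-1}$ that
contain it. Put
\begin{equation}\label{step}
A_k=a_kA_{k-1}-x_ky_k,\qquad d_k=a_kd_{k-1}.
\end{equation}
Denote by $r$ the number of pivots.

\medskip
\noindent 2. List the unused row indices as $p_{r+1}<\dots<p_n$ and the unused
column indices as $q_{r+1}<\dots<q_m$. For $k>r$ put $x_k=e_{p_k}$ and
$y_k=e_{q_k}^T$.

\medskip
\noindent 3. {\it Result:} Let $X$ and $P$ have the columns $x_k$ and $e_{p_k}$,
and let $Y$ and $Q$ have the rows $y_k$ and $e_{q_k}^T$, respectively. Put
\[
L=P^TX,\qquad D=\diag(d_1^{-1},\ldots,d_r^{-1},0,\ldots,0),\qquad U=YQ^T.
\]

\section{Proof of the main theorem}

By (\ref{step}), row $p_k$ and column $q_k$ of $A_k$ are zero, and every zero row
or column of $A_{k-1}$ remains zero in $A_k$. Hence no row or column is used twice.
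So step 1 ends with $A_r=0$, and $P$, $Q$ are permutation matrices.

The elements $d_k$ are nonzero because $R$ is a domain. Dividing the first equation
of (\ref{step}) by $d_k$ gives $x_ky_k/d_k=A_{k-1}/d_{k-1}-A_k/d_k$. Summing over
$k$, we get
\begin{equation}\label{sum}
A=\sum_{k=1}^r x_kd_k^{-1}y_k=XDY=PLDUQ.
\end{equation}

Each column $x_k$ satisfies
\begin{equation}\label{zeros}
x_k(p_k)\ne0,\qquad x_k(p_i)=0\ \text{ for } i<k,\qquad x_k(i)=0\ \text{ for } i<p_k.
\end{equation}
Indeed, for $k\le r$ the rows $p_1,\ldots,p_{k-1}$ of $A_{k-1}$ are zero and $a_k$
is leading, while for $k>r$ we have $x_k=e_{p_k}$. The $(i,k)$ entry of $L=P^TX$ is
$x_k(p_i)$, and column $p_k$ of $PLP^T=XP^T$ is $x_k$. So (\ref{zeros}) says
precisely that both matrices are lower triangular with nonzero diagonal.

The same argument applies to the rows $y_k$, with $q$ in place of $p$. It shows
that $U=YQ^T$ and $Q^TUQ=Q^TY$ are upper triangular with nonzero diagonal. All four
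matrices have entries in $R$. Finally, $P,L,U,Q$ are nonsingular, so $A$ has the
rank of $D$, which is $r$. Theorem~\ref{main} is proved. \qed

\medskip
\noindent{\it Proof of Property~\ref{form}.}
For $k>r$, column $k$ of $L$ is $P^Te_{p_k}=e_k$, which gives ($\alpha$). A lower
triangular block in place of $I_{n-r}$ turns $x_k$, $k>r$, into a linear
combination of $e_{p_k},\ldots,e_{p_n}$. Since $p_k<\dots<p_n$, this column still
vanishes above position $p_k$, which gives ($\beta$). The argument for $U$ is the
same. \qed

\section{Decomposition by minors}

The nonzero entries of the middle factor in the Bruhat decomposition of \cite{M13}
are inverses of products of two minors. A rescaling gives this form.

Let $\alpha_k$ be the minor of $A$ in the rows $p_1,\ldots,p_k$ and the columns
$q_1,\ldots,q_k$, with $\alpha_0=1$. Let $B_k$ be the $n\times m$ matrix whose
$(i,j)$ entry is the minor of $A$ in the rows $p_1,\ldots,p_k,i$ and the columns
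$q_1,\ldots,q_k,j$. Rows and columns are taken in the order listed, and a minor
with a repeated row or column is zero.

\begin{theorem}[ETD by minors]\label{minors}
For $k=1,\ldots,r$, replace $x_k$ by column $q_k$ of $B_{k-1}$, replace $y_k$ by
row $p_k$ of $B_{k-1}$, and replace $d_k$ by $\alpha_{k-1}\alpha_k$. Then step 3
again gives an exact triangular decomposition of $A$ with Property~\ref{form}.
\end{theorem}

\begin{proof}
The matrix $A_k/d_k$ is obtained from $A_{k-1}/d_{k-1}$ by subtracting multiples of
row $p_k$ from the rows. By induction, row $i$ of $A_k/d_k$ is row $i$ of $A$ minus
an $F$-linear combination of the rows $p_1,\ldots,p_k$ of $A$. Subtract this
combination from the last row of the minor $B_k(i,j)$. The columns $q_1,\ldots,q_k$
of $A_k$ are zero, so the last row becomes $(0,\ldots,0,A_k(i,j)/d_k)$. Therefore
\begin{equation}\label{schur}
B_k=(\alpha_k/d_k)A_k .
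\end{equation}
Put $c_k=\alpha_{k-1}/d_{k-1}$. By (\ref{schur}),
$\alpha_k=B_{k-1}(p_k,q_k)=c_ka_k$, so all $\alpha_k$ and $c_k$ are nonzero by
induction. The new column and row are $c_kx_k$ and $c_ky_k$, and
$\alpha_{k-1}\alpha_k=c_k^2d_k$. Thus the replacement changes neither the terms of
(\ref{sum}) nor the positions of zeros. The new entries are minors of $A$, so they
lie in $R$. \qed
\end{proof}

\begin{consequence}[Bruhat decomposition in a domain]
Every $A\in R^{n\times m}$ of rank $r$ can be written as $A=VwW$ with $V$ and $W$
nonsingular upper triangular over $R$. The matrix $w$ has $r$ nonzero entries, in
distinct rows and columns. They equal $(\alpha_{k-1}\alpha_k)^{-1}$,
$k=1,\ldots,r$, where $\alpha_k$ is, up to sign, a minor of $A$ of order $k$.
\end{consequence}

\begin{proof}
Let $J$ be the permutation matrix that reverses the order of the rows, and let
$JA=PLDUQ$ be given by Theorem~\ref{minors}. Take $V=JPLP^TJ$, $w=JPDQ$ and
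$W=Q^TUQ$. \qed
\end{proof}

\section{Choice of the pivots}

Section 4 shows that any leading entry can serve as a pivot. Conversely, every
exact triangular decomposition comes from such a choice.

\begin{theorem}[Necessity of leading pivots]\label{conv}
Let $A=PLDUQ$ be any exact triangular decomposition of a matrix of rank $r$, where
$P$ has the columns $e_{p_k}$ and $Q$ has the rows $e_{q_k}^T$. Then step 1 can be
carried out with the pivot positions $(p_1,q_1),\ldots,(p_r,q_r)$.
\end{theorem}

\begin{proof}
Let $x'_k$ be the columns of $PL$, let $y'_k$ be the rows of $UQ$, and put
$T_k=\sum_{t=k+1}^r x'_tD(t,t)y'_t$. We show by induction that the positions can be
chosen and that $A_k/d_k=T_k$. For $k=0$ this is the given decomposition.

The triangularity conditions mean that $x'_k$ satisfies (\ref{zeros}) and that
$y'_k$ satisfies its analogue for rows. Hence only the term $t=k$ of $T_{k-1}$
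contributes to column $q_k$ and to row $p_k$. This column and this row are
therefore nonzero multiples of $x'_k$ and $y'_k$. So the entry at $(p_k,q_k)$ of
$A_{k-1}=d_{k-1}T_{k-1}$ is leading, and we choose it. The rank-one matrices
$x_ky_k/d_k$ and $x'_kD(k,k)y'_k$ both agree with $T_{k-1}$ in this row and this
column. Their entry at $(p_k,q_k)$ is nonzero, so they are equal. Thus
$A_k/d_k=T_k$. \qed
\end{proof}

\begin{remark}
The order of the pivots matters, and the rank profile matrix does not record it.
Over the rational numbers,
\[
\begin{pmatrix}1&1\\1&2\end{pmatrix}=
\begin{pmatrix}0&1\\1&0\end{pmatrix}
\begin{pmatrix}1&0\\1/2&1\end{pmatrix}
\begin{pmatrix}2&1\\0&1/2\end{pmatrix}
\begin{pmatrix}0&1\\1&0\end{pmatrix}
\]
is a $PLUQ$ decomposition in which $PQ=I$ is the rank profile matrix. But its first
pivot is not leading, and $PLP^T$ is not lower triangular. So Theorem 3 in the arXiv
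version of \cite{DPS15} should be read with a condition on the order of the pivots.
The lexicographic and product order searches of that paper, used with cyclic
permutations, do choose leading entries.
\end{remark}

\section{Conclusion}

The existence of an exact triangular decomposition over any commutative domain
follows from the recurrence (\ref{step}) and the pattern of zeros (\ref{zeros}).
The algorithm takes $O(nmr)$ ring operations. The separate result of \cite{M13},
that its block $LDU$ algorithm has the complexity of matrix multiplication, is not
reproved here.

\section{Example}

Let $R$ be the ring of integers. For the matrix $A$ below, the pivots are $a_1=2$
at $(1,2)$ and $a_2=6$ at $(3,1)$:
\[
A=\begin{pmatrix}0&2&1\\0&4&2\\3&1&1\end{pmatrix},\qquad
A_1=2A-\begin{pmatrix}2\\4\\1\end{pmatrix}\begin{pmatrix}0&2&1\end{pmatrix}
=\begin{pmatrix}0&0&0\\0&0&0\\6&0&1\end{pmatrix},\qquad A_2=0.
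\]
So $(p_1,p_2,p_3)=(1,3,2)$, $(q_1,q_2,q_3)=(2,1,3)$, and
\[
A=XDY=\begin{pmatrix}2&0&0\\4&0&1\\1&6&0\end{pmatrix}
\begin{pmatrix}1/2&0&0\\0&1/12&0\\0&0&0\end{pmatrix}
\begin{pmatrix}0&2&1\\6&0&1\\0&0&1\end{pmatrix}.
\]
Permuting the rows or the columns of $X$ and $Y$ gives the four triangular matrices
\[
L=\begin{pmatrix}2&0&0\\1&6&0\\4&0&1\end{pmatrix},\qquad
PLP^T=\begin{pmatrix}2&0&0\\4&1&0\\1&0&6\end{pmatrix},
\]
\[
U=\begin{pmatrix}2&0&1\\0&6&1\\0&0&1\end{pmatrix},\qquad
Q^TUQ=\begin{pmatrix}6&0&1\\0&2&1\\0&0&1\end{pmatrix}.
\]

\end{document}
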